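\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
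\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\title{Randomization in Greedy Model Search\\ with Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ensembles of forward selection in which each of the $k$ greedy steps searches a random subset of the features. For orthogonal designs, Chen, Klusowski, Tan, and Yu proved that a suitable subset size lowers expected training error by $B^2/(4A)$, where $A$ and $B$ are the expected averages of the $k$ largest and the next $k$ largest squared marginal coefficients. We extend this conclusion to correlated designs and increase the gap by a factor of order $k$, whenever $B/A$ exceeds
\[
t_\star=\frac{\log4-1}{\log4+1}\approx0.162.
\]
The design need only have a small constant restricted isometry parameter, so features may outnumber observations. The threshold is sharp. Below it, arbitrarily weak correlations can make every nontrivial subset size strictly worse than no subsampling. We also find the exact leading constant of the worst case gap. For prediction error, we obtain two results that do not assume concave degrees of freedom. For weak signals and designs with any bounded sparse condition number, one subset size reduces training error, degrees of freedom, and prediction error together. For dense signals and weakly correlated designs, the tuned ensemble beats optimally tuned forward selection by a constant factor.
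\end{abstract}

\section{Introduction}

Random forests \citep{breiman2001random} average greedy fits, each of which may consult only $m$ randomly chosen features out of $p$ at every step. This restriction is usually credited with reducing variance. \citet{mentch2020randomization} interpreted it as regularization, and proposed ensemble forward selection (EFS) as a linear model in which to examine it. \citet{curth2024random} and \citet{liu2025randomization} later gave evidence that it can reduce bias as well.

The work closest to ours is that of \citet{chen2025understanding}, who compared EFS with ordinary forward selection (FS) under an orthogonal design. Let $A$ be the expected average of the $k$ largest squared coefficients, and let $B$ be that of the next $k$. Their Theorem~4.1 states that, if $p\geq\max\{2k,10A/B\}$, some deterministic $m<p$ lowers the expected training error after $k$ steps by at least $B^2/(4A)$. Their Corollary~4.1 deduces smaller prediction error at the same $k$ when the degrees of freedom of FS are concave in the number of steps. For correlated features they give particular constructions and simulations, and they leave a general theory open.

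Other relevant work falls into two groups. The first analyzes a single greedy path. The base learner of EFS is the stochastic greedy algorithm of \citet{mirzasoleiman2015lazier}. Building on \citet{das2011submodular}, \citet{khanna2017scalable} showed that it attains a fixed fraction of the fit of best subset selection (BSS) under eigenvalue conditions. A single path cannot fit better than BSS, so these bounds do not capture the gain from averaging. The second group studies averages. \citet{elad2009plurality} used randomized pursuit to approximate a posterior mean, \citet{cui2026nonnested} quantified the gains from oracle averaging weights, \citet{mei2026cart} treated forests as a stochastic control problem, and \citet{ma2026feature} proved stability guarantees that cover randomized forward selection. To our knowledge, the results of \citet{chen2025understanding} remain the strongest comparison of the errors of EFS and FS.

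Our goal is to determine how large the advantage of EFS is and when it survives correlation. With $t_\star=(\log4-1)/(\log4+1)$, we prove the following.
\begin{itemize}
\item If $B/A>t_\star$ and the design satisfies a restricted isometry condition, a deterministic $m<p$ lowers expected training error by order $kA$, even relative to BSS. The earlier guarantee never exceeds $A/4$. We also identify the best possible leading constant.
\item If $B/A<t_\star$, there are designs arbitrarily close to orthogonal on which every $m<p$ increases training error.
\item For weak signals, EFS improves training error, degrees of freedom, and prediction error on every design with a bounded sparse condition number.
\item For dense signals and weak correlations, EFS has smaller prediction error than FS with its best number of steps.
\end{itemize}

With correlated features, the greedy ordering changes after every selection, and we make no attempt to follow it. We show instead that the inclusion probabilities under any design are majorized by those of the orthogonal case. The candidate sets are also too diffuse to concentrate on the few features whose scores have moved far. These two facts reduce the problem to the orthogonal weights. We then approximate those weights when $m$ is of order $p/k$, which is the scale that produces a gap of order $k$.

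\section{Preliminaries}

\subsection{Setup and notation}
We observe $\by=\bbf+\beps\in\R^n$, where $\bbf$ is deterministic and $\beps$ has independent and identically distributed (IID) entries with mean zero and variance $\sigma^2$. We use the inner product $\langle\bu,\bv\rangle=\bu^\top\bv/n$ and its norm $\|\cdot\|$ on $\R^n$, and write $\|\cdot\|_2$ for the Euclidean norm. The fixed design $\bX$ has columns $\bx_1,\ldots,\bx_p$ with $\|\bx_j\|=1$, and Gram matrix $\bSigma=\bX^\top\bX/n$. For $S\subseteq[p]=\{1,\ldots,p\}$, the projection onto the span of the features in $S$ is $\bP_S$. The marginal coefficients are $b_j=\langle\by,\bx_j\rangle$, and their ordered squares are $b_{(1)}^2\geq\cdots\geq b_{(p)}^2$.

Let $\lambda_s\leq1\leq\Lambda_s$ be the smallest and largest eigenvalues among all principal submatrices of $\bSigma$ of size at most $s$. We measure correlation by
\[
\delta_s=\Lambda_s/\lambda_s-1\in[0,\infty].
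\]
Thus $1+\delta_s$ is a sparse condition number, and $\delta_s=0$ for orthogonal designs. A restricted isometry constant $\rho$ of order $s$ \citep{candes2005decoding} gives $\delta_s\leq2\rho/(1-\rho)$. Unless stated otherwise, $C$ is an absolute constant whose value may change between appearances.

\subsection{Algorithms}

\paragraph{Forward selection.}
Given an active set $S$, the score of an eligible feature $j\notin S$ is
\[
s_j(S)=\frac{|\langle\by-\bP_S\by,\bx_j\rangle|}{\|\bx_j-\bP_S\bx_j\|},
\qquad\text{so that}\qquad
s_j(S)^2=\|\bP_{S\cup\{j\}}\by\|^2-\|\bP_S\by\|^2,
\]
with $0/0=0$. FS($k$) starts from the empty set and adds a feature of highest score $k$ times, breaking ties by smallest index. Its fit $\hat\bbf_k$ is the projection of $\by$ onto the selected features.

\paragraph{Ensemble forward selection.}
A base learner starts from $\cM_0=\emptyset$. At step $l$, it draws a uniform candidate set $\cV_l$ of $\min\{m,p-l+1\}$ eligible features and adds the candidate of highest score to form $\cM_l$. Writing $\E_\theta$ and $\Prob_\theta$ for averages over the candidate sets with $\by$ fixed, the EFS($k,m$) fit and the inclusion probabilities are
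\[
\hat\bbf_{k,m}=\E_\theta[\bP_{\cM_k}\by],\qquad \pi_j=\Prob_\theta(j\in\cM_k).
\]
Taking $m=p$ recovers FS($k$). For $1\leq k<p$, we use throughout the abbreviations
\[
\alpha=\frac{m}{p-k},\qquad c=\alpha k.
\]
A given feature is a candidate at a given step with conditional probability at most $\alpha$, and so $\pi_j\leq c$.

\subsection{Prediction error decomposition}
For $\sigma>0$, put $\tau^2=\sigma^2/n$. The degrees of freedom of a fit are $\df(\hat\bbf)=\E\langle\beps,\hat\bbf\rangle/\tau^2$, and
\[
\E\|\bbf-\hat\bbf\|^2+\sigma^2=\E\|\by-\hat\bbf\|^2+2\tau^2\df(\hat\bbf).
\]
We denote the gap in expected training error by
\[
G_m=\E\|\by-\hat\bbf_k\|^2-\E\|\by-\hat\bbf_{k,m}\|^2.
\]

\section{Properties of \texorpdfstring{EFS($k,m$)}{EFS(k,m)} weights}

\subsection{Basic properties}
Consider the \emph{rank rule}, which always selects the candidate of smallest index. Let $w_j$ be the probability that it selects $j$ within $k$ steps. These weights depend only on $(j,k,m,p)$. They sum to $k$, are at most $\min\{c,1\}$, and are nonincreasing in $j$ \citep[Section~3.2]{chen2025understanding}. Under orthogonality, $w_j$ is the inclusion probability of the feature with the $j$th largest coefficient. Our first observation is that these weights are extremal among all designs.

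\begin{lemma}[Majorization]\label{lem:major}
Fix any design and response. For nonnegative numbers $u_1,\ldots,u_p$ with decreasing rearrangement $u_{(1)},\ldots,u_{(p)}$,
\[
\sum_j u_j\pi_j\leq\sum_j u_{(j)}w_j\leq\E_\theta\sum_{l=1}^k\max_{j\in\cV_l}u_j,
\qquad
\sum_j u_j\pi_j^2\leq\sum_j u_{(j)}w_j^2.
\]
\end{lemma}

\subsection{\texorpdfstring{EFS($k,m$)}{EFS(k,m)} as reweighted marginal regression}
Let $M=\E_\theta\|\bP_{\cM_k}\by\|^2$. Since $\langle\by,\hat\bbf_{k,m}\rangle=M$, we have
\begin{equation}\label{eq:explained}
\|\by\|^2-\|\by-\hat\bbf_{k,m}\|^2=2M-\|\hat\bbf_{k,m}\|^2.
\end{equation}
For an orthogonal design, $M$ and $\|\hat\bbf_{k,m}\|^2$ equal, respectively,
\[
W_1=\sum_j w_jb_{(j)}^2,\qquad W_2=\sum_j w_j^2b_{(j)}^2.
\]

\begin{theorem}[Comparison with the orthogonal case]\label{thm:compare}
Let $1\leq k<p$, $1\leq m\leq p$, and $L\geq1$ be integers, and suppose $\delta=\delta_{2Lk}<\infty$. For every response,
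\begin{enumerate}[label=(\alph*)]
\item $\big(1+\delta\sqrt{c+1/L}\,\big)^{-2}\,W_1\leq M\leq(1+\delta)W_1$,
\item $\|\hat\bbf_{k,m}\|^2\leq(1+\delta)\big(\sqrt{W_2}+\delta\sqrt{\min\{c,1\}M}\,\big)^2+\delta M/(2L)$.
\end{enumerate}
\end{theorem}

These bounds are equalities when $\delta=0$. We apply them both when $\delta$ is small and when $\delta$ is merely bounded but $c$ and $1/L$ are small.

\subsection{Logistic approximation}
\citet{chen2025understanding} discovered the logistic shape of the weights in the limit $m/p\to\gamma\in(0,1)$. When $m$ is of order $p/k$, their finite population error bound is informative only if $p$ is at least of order $k^4$. The next result has no such restriction.

\begin{theorem}[Cumulative weights]\label{thm:logistic}
Fix $\zeta\in(0,1)$. Suppose $p-k\geq\zeta p$ and $1\leq m\leq p-k$, and put
\[
\omega(x)=\frac{e^c-1}{e^c-1+e^{\alpha x}}.
\]
There is a constant $C_\zeta$, depending only on $\zeta$, such that
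\[
\max_{0\leq j\leq p}\Big|\sum_{i=1}^jw_i-\int_0^j\omega(x)\,dx\Big|\leq C_\zeta\Big(1+\frac1{\alpha^2p}\Big).
\]
\end{theorem}

\section{Main results}

\subsection{Expected training error}
For $p\geq2k$, define
\[
A=\frac1k\sum_{j=1}^k\E b_{(j)}^2,\qquad B=\frac1k\sum_{j=k+1}^{2k}\E b_{(j)}^2.
\]
Under orthogonality, these are the quantities used by \citet{chen2025understanding}. Let $\psi(v)=\log(1+v)+v/(1+v)$, and note that $t_\star=1-1/\psi(1)$. For $0<t\leq1$, set
\[
\phi_t(c)=\frac{1-e^{-c}-(1-t)\psi(1-e^{-c})-t\psi(e^{-c}-e^{-2c})}{c},
\qquad
\Phi(t)=\sup_{c>0}\phi_t(c).
\]
Lemma~\ref{lem:profile} shows that $\Phi(t)=0$ for $t\leq t_\star$ and $\Phi(t)>0$ for $t>t_\star$.

\begin{theorem}[Training error improvement]\label{thm:training}
There is an absolute constant $C$ for which the following statements hold. Let $k\geq1$, $p\geq2k$, $B>0$, and $t=B/A$.
\begin{enumerate}[label=(\alph*)]
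\item Suppose $p\geq10/t$, $t\geq t_\star+\eta$, and $\delta_{2k}\leq\eta^3/C$ for some $\eta>0$. Then a deterministic $m<p$ satisfies
\[
\E\|\by-\hat\bbf_{k,m}\|^2\leq\E\min_{|S|=k}\|\by-\bP_S\by\|^2-\frac{\eta^2}{C}\,kA.
\]
In particular, $G_m\geq\eta^2kA/C$.
\item For every design,
\[
\max_{1\leq m\leq p}G_m\geq kA\Big\{\Phi(t)-C\Big(\frac1k+\frac kp+\delta_{2k}^{2/3}\Big)\Big\}.
\]
\item For an orthogonal design and a noiseless response with $k$ squared coefficients equal to $A$, another $k$ equal to $B$, and the rest zero,
\[
\max_{1\leq m\leq p}G_m\leq kA\Big\{\Phi(t)+C\Big(\frac1k+\frac kp\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The correlation allowed in (a) does not shrink with $k$ or $p$. For fixed $\eta$, a normalized IID Gaussian design meets the condition on $\delta_{2k}$ with high probability once $n$ exceeds a constant multiple of $k\log(ep/k)$ \citep{baraniuk2008simple}. Parts (b) and (c) show that $\Phi(t)$ is the exact worst case value of $\max_mG_m/(kA)$ in the limit $k\to\infty$, $k/p\to0$, $\delta_{2k}\to0$. They also show that, for $t\leq t_\star$ and $p\geq k^2$, no guarantee in terms of $A$ and $B$ can grow with $k$, even under orthogonality.

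\begin{example}[Polynomial decay]
Suppose $\E b_{(j)}^2$ is proportional to $j^{-a}$ for $j\leq2k$, where $0\leq a<1$. Then $t\to2^{1-a}-1$ as $k\to\infty$, and this limit exceeds $t_\star$ for all $a\leq0.78$. At $a=0$, the leading term in (b) is at least $kA\phi_1(2)>0.32\,kA$, whereas $B^2/(4A)=0.25\,A$.
\end{example}

The orthogonal theorem of \citet{chen2025understanding} gives a positive gap for every $t>0$. Our next result shows that this conclusion cannot be extended to correlated designs below $t_\star$.

\begin{theorem}[Failure below the threshold]\label{thm:failure}
Fix $0<t<t_\star$ and $\delta>0$. There is an integer $K\geq3$ with the following property. For all large $k$, there is a model with $n=p=Kk$ and $\delta_p\leq\delta$ such that
\[
G_m<0\qquad\text{for every }1\leq m<p,
\]
and $B/A\to t$ as $k\to\infty$. The model may be taken to be noiseless or to have Gaussian noise of positive variance.
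\end{theorem}

The construction uses a bounded number of decoy features. FS never selects a decoy, but a randomized path sometimes does and thereby wastes a step. Below the threshold, averaging gains too little to make up for these steps.

\subsection{Degrees of freedom}
At a low signal to noise ratio, the correlations need not be small, and all three terms of the prediction error decomposition can be evaluated to first order.

\begin{theorem}[Weak signals]\label{thm:weak}
Consider a sequence of models with Gaussian noise and $p/k\to\infty$, in which $\delta_{2Lk}$ is bounded for some integers $L\to\infty$. Put $\Theta=2k\tau^2\log(p/k)$ and assume $\max_{|S|\leq k}\|\bP_S\bbf\|^2=o(\Theta)$. If $\log m/\log(p/k)\to\nu\in(0,1)$, then the following limits hold.
\[
\begin{array}{l|cc}
 &\ \hat\bbf=\hat\bbf_k\ &\ \hat\bbf=\hat\bbf_{k,m}\ \\[2pt]\hline
\rule{0pt}{14pt}\big(\E\|\by\|^2-\E\|\by-\hat\bbf\|^2\big)/\Theta&1&2\nu\\[2pt]
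\tau^2\df(\hat\bbf)/\Theta&1&\nu\\[2pt]
\big(\E\|\bbf-\hat\bbf\|^2-\|\bbf\|^2\big)/\Theta&1&0
\end{array}
\]
\end{theorem}

\begin{corollary}[Prediction error improvement]
Under the conditions of Theorem~\ref{thm:weak} with $1/2<\nu<1$, EFS($k,m$) eventually has strictly smaller expected training error, degrees of freedom, and prediction error than FS($k$).
\end{corollary}

Here $k$ may be fixed or growing, and the design condition holds for $\Sigma_{ij}=\rho^{|i-j|}$ with any fixed $|\rho|<1$. As $\nu$ approaches one, EFS removes twice as much training error as FS while using fewer degrees of freedom. Under orthogonality, our signal condition neither implies nor follows from that of \citet[Lemma~4.1]{chen2025understanding}.

\section{Further comparisons}

\paragraph{Comparison with tuned forward selection.}
An improvement at a common $k$ leaves open whether FS could do as well by stopping elsewhere. In Theorem~\ref{thm:weak}, for instance, the zero fit matches the prediction error of EFS to first order. For dense signals, no fixed number of steps is enough.

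\begin{theorem}[Improvement over the best number of steps]\label{thm:tuned}
For every $R\geq1$, there are $\eta_R,\bar\delta_R>0$ and $p_R$ such that the following holds. Suppose the noise is Gaussian, $p\geq p_R$, $\delta_p\leq\bar\delta_R$, and $\bbf=\bX\bbeta$ with
\[
\frac1p\sum_j(\beta_j/\tau)^2\geq\frac1R,\qquad\frac1p\sum_j(\beta_j/\tau)^4\leq R.
\]
Then
\[
\min_{k,m}\E\|\bbf-\hat\bbf_{k,m}\|^2\leq(1-\eta_R)\min_{0\leq k\leq p}\E\|\bbf-\hat\bbf_k\|^2.
\]
\end{theorem}

The value of $R$ is arbitrary, and nothing is assumed about the degrees of freedom or about the shape of the distribution of the coefficients.

\paragraph{Finite ensembles.}
Averaging $D$ independent base learners adds $\E[M-\|\hat\bbf_{k,m}\|^2]/D$ to the expected training error. By Theorem~\ref{thm:compare}(a), this is at most $(1+\delta_{2k})kA/D$. Hence $O(\eta^{-2})$ base learners retain half of the gap in Theorem~\ref{thm:training}(a), whatever the values of $n$, $p$, and $k$.

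\section{Discussion}

The training error advantage of feature subsampling has two regimes. Above $t_\star$, it is proportional to the fit achieved by FS and is stable under correlation. Below $t_\star$, its worst case size does not grow with $k$, and a small perturbation of the design can reverse its sign.

We have not optimized the absolute constants, and the proof of Theorem~\ref{thm:tuned} gives no explicit value of $\eta_R$. We also leave open the best threshold on $B/A$ at a given large condition number. All of our comparisons concern deterministic $k$ and $m$, and do not include the cost of choosing them from the data.

\begin{thebibliography}{99}
\bibitem[Baraniuk et~al.(2008)]{baraniuk2008simple}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28:253--263, 2008.
\bibitem[Boucheron et~al.(2013)]{boucheron2013concentration}
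S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Breiman(2001)]{breiman2001random}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.
\bibitem[Cand\`es and Tao(2005)]{candes2005decoding}
E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51:4203--4215, 2005.
\bibitem[Chen et~al.(2025)]{chen2025understanding}
X.~Chen, J.~M. Klusowski, Y.~S. Tan, and C.~Yu. Understanding randomization in greedy model search. arXiv:2506.15643, 2025. Numbering refers to the revised version.
\bibitem[Cui and Yang(2026)]{cui2026nonnested}
B.~Cui and Y.~Yang. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981, 2026.
\bibitem[Curth et~al.(2024)]{curth2024random}
A.~Curth, A.~Jeffares, and M.~van~der Schaar. Why do random forests work? Understanding tree ensembles as self-regularizing adaptive smoothers. arXiv:2402.01502, 2024.
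\bibitem[Das and Kempe(2011)]{das2011submodular}
A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.
\bibitem[Elad and Yavneh(2009)]{elad2009plurality}
M.~Elad and I.~Yavneh. A plurality of sparse representations is better than the sparsest one alone. \emph{IEEE Transactions on Information Theory}, 55:4701--4714, 2009.
\bibitem[Gast(2017)]{gast2017expected}
N.~Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 1(1), 2017.
\bibitem[Khanna et~al.(2017)]{khanna2017scalable}
R.~Khanna, E.~Elenberg, A.~G. Dimakis, S.~Negahban, and J.~Ghosh. Scalable greedy feature selection via weak submodularity. In \emph{AISTATS}, 2017.
\bibitem[Liu and Mazumder(2024)]{liu2025randomization}
B.~Liu and R.~Mazumder. Randomization can reduce both bias and variance: a case study in random forests. arXiv:2402.12668, 2024.
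\bibitem[Ma and Sun(2026)]{ma2026feature}
Y.~Ma and Q.~Sun. Feature bagging provides stability. arXiv:2607.26964, 2026.
\bibitem[Mei et~al.(2026)]{mei2026cart}
T.~Mei, Y.~Fan, M.~Leng, and J.~Lv. CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675, 2026.
\bibitem[Mentch and Zhou(2020)]{mentch2020randomization}
L.~Mentch and S.~Zhou. Randomization as regularization: a degrees of freedom explanation for random forest success. \emph{Journal of Machine Learning Research}, 21(171):1--36, 2020.
\bibitem[Mirzasoleiman et~al.(2015)]{mirzasoleiman2015lazier}
B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause. Lazier than lazy greedy. In \emph{AAAI}, 2015.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

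\section{Proofs}

\subsection{Proof of Lemma \ref{lem:major}}

The coupling below adapts the one that \citet{chen2025understanding} use to compare two values of $m$ under orthogonality.

\begin{proof}
Fix $J\subseteq[p]$ with $|J|=j$, and let $R_l=|J\setminus\cM_l|$. Let $h_l(r)$ be the probability that $\cV_{l+1}$ meets a given set of $r$ eligible features. It is nondecreasing in $r$. Take IID uniform variables $U_0,U_1,\ldots$ on $(0,1)$. Generate $\cV_{l+1}$ by declaring that it meets $J$ exactly when $U_l\leq h_l(R_l)$, and then sampling it conditionally on that outcome. Also define
\[
R_0^\circ=j,\qquad R_{l+1}^\circ=R_l^\circ-\mathbf1\{U_l\leq h_l(R_l^\circ)\}.
\]
This chain has the law of the number of unselected members of $[j]$ under the rank rule, so $j-\E_\theta R_k^\circ=\sum_{i\leq j}w_i$.

Since $R_{l+1}\geq R_l-\mathbf1\{U_l\leq h_l(R_l)\}$, induction gives $R_l\geq R_l^\circ$. Indeed, a strict inequality between integers survives as a weak one after a single step, and in the case of equality the two indicators agree. Consequently $h_l(R_l)\geq h_l(R_l^\circ)$ as well, and
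\begin{equation}\label{eq:sets}
\sum_{i\in J}\pi_i\leq\sum_{i=1}^jw_i\leq\sum_{l=1}^k\Prob_\theta(\cV_l\cap J\neq\emptyset).
\end{equation}
Order $(\pi_i)_{i\in J}$ as $v_1\geq\cdots\geq v_j$. By \eqref{eq:sets}, applied to subsets of $J$, the partial sums of $v$ are at most those of $w$. Summation by parts gives $\sum_{i\leq j}v_i^2\leq\sum_{i\leq j}v_iw_i$, and Cauchy--Schwarz then gives $\sum_{i\in J}\pi_i^2\leq\sum_{i\leq j}w_i^2$. Apply this inequality and \eqref{eq:sets} to $J=\{i:u_i>x\}$, and integrate over $x>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}

\begin{proof}
Write $\lambda=\lambda_{2Lk}$ and $\Lambda=\Lambda_{2Lk}$. Both $\Lambda$ and $1/\lambda$ are at most $1+\delta$. We use two standard consequences of the eigenvalue bounds. If $|S|\leq2Lk$, then
\begin{equation}\label{eq:subset}
\|\bP_S\by\|^2=\mathbf b_S^\top\bSigma_{SS}^{-1}\mathbf b_S\leq(1+\delta)\sum_{j\in S}b_j^2.
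\end{equation}
If $\bv=\bX\bgamma$, where $\bgamma$ is supported in a set $J$ of size at most $2Lk$, then
\begin{equation}\label{eq:cross}
\sum_{j\in J}\big(\langle\bv,\bx_j\rangle-\gamma_j\big)^2
=\|(\bSigma_{JJ}-\bI)\bgamma_J\|_2^2
\leq\frac{(\Lambda-\lambda)^2}{\lambda}\|\bv\|^2\leq\delta^2\|\bv\|^2.
\end{equation}
The upper bound in (a) follows from \eqref{eq:subset} and Lemma~\ref{lem:major}.

We prove the lower bound in a form that will also serve for FS. Let $m'\leq m$ and $c'=km'/(p-k)$, and let $\cV_l'$ be a uniform subset of $\cV_l$ of size $\min\{m',|\cV_l|\}$. We claim that
\begin{equation}\label{eq:key}
\E_\theta\sum_{l=1}^k\max_{j\in\cV_l'}b_j^2\leq\big(1+\delta\sqrt{c'+1/L}\,\big)^2M.
\end{equation}
Let $i_l$ maximize $b_j^2$ over $\cV_l'$, let $g_l$ be the score of the feature actually selected at step $l$, and put $e_{l,j}=\langle\bP_{\cM_{l-1}}\by,\bx_j\rangle$. The denominator of a score is at most one, so
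\begin{equation}\label{eq:step}
|b_{i_l}|\leq g_l+|e_{l,i_l}|.
\end{equation}
Condition on $\cM_{l-1}$. By \eqref{eq:cross}, the $Lk$ largest values of $e_{l,j}^2$ over eligible $j$ have sum at most $\delta^2\|\bP_{\cM_{l-1}}\by\|^2$. Any remaining value is at most this bound divided by $Lk$. Each eligible feature equals $i_l$ with probability at most $c'/k$. Since the active sets are nested, it follows that
\[
\E_\theta[e_{l,i_l}^2]\leq\Big(\frac{c'}k+\frac1{Lk}\Big)\delta^2\,\E_\theta\|\bP_{\cM_{l-1}}\by\|^2\leq\frac{c'+1/L}{k}\,\delta^2M.
\]
Moreover, $\E_\theta\sum_lg_l^2=M$. The Minkowski inequality, applied to \eqref{eq:step} jointly in $\theta$ and $l$, proves \eqref{eq:key}. Taking $m'=m$ and using Lemma~\ref{lem:major} completes the proof of (a).

For (b), write $\bP_{\cM_k}\by=\bX\bgamma$ with $\bgamma$ supported on $\cM_k$, and put $d_j=\gamma_j-b_j\mathbf1\{j\in\cM_k\}$. The normal equations and \eqref{eq:cross} give $\E_\theta\sum_jd_j^2\leq\delta^2M$. Since $d_j=0$ unless $j\in\cM_k$, Cauchy--Schwarz gives $(\E_\theta d_j)^2\leq\pi_j\E_\theta d_j^2$. Now $\E_\theta\gamma_j=\pi_jb_j+\E_\theta d_j$, so Lemma~\ref{lem:major} yields
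\begin{equation}\label{eq:meancoef}
\|\E_\theta\bgamma\|_2\leq\sqrt{W_2}+\delta\sqrt{\min\{c,1\}M}.
\end{equation}
The vector $\E_\theta\bgamma$ need not be sparse, so we use a sampling argument in the style of Maurey. Let $\bu$ and $\bv$ be independent averages of $L$ independent copies of $\bgamma$ each. On the union of their supports, $\mathbf D=\Lambda\bI-\bSigma$ has eigenvalues in $[0,\Lambda-\lambda]$. Polarization gives $-\bu^\top\mathbf D\bv\leq(\Lambda-\lambda)\|\bu-\bv\|_2^2/4$. Also $\E_\theta\|\bu-\bv\|_2^2\leq2M/(\lambda L)$. Therefore
\[
\|\hat\bbf_{k,m}\|^2=\E_\theta[\bu^\top\bSigma\bv]\leq\Lambda\|\E_\theta\bgamma\|_2^2+\frac{\delta M}{2L},
\]
and (b) follows from \eqref{eq:meancoef}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:logistic}}

We evaluate the solution of the limiting differential equation along the random path and sum the one step errors. This is a standard way to bound the bias of a mean field approximation; see, for example, \citet{gast2017expected}.

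\begin{proof}
In this proof, $C$ may depend on $\zeta$. Put $N=p-k$, so that $\alpha=m/N\leq1$. Run the rank rule, and say that the state is $(r,s)$ when $r$ members of $[j]$ are unselected and $s$ steps remain. Define
\[
Q(r,s)=1+(e^{\alpha r}-1)e^{-\alpha s}\geq\max\{1,e^{\alpha(r-s)}\}.
\]
Initially, $\alpha^{-1}\log Q(j,k)=\int_0^j(1-\omega)$. At the end, $\alpha^{-1}\log Q(r,0)=r$, whose expectation is $\sum_{i\leq j}(1-w_i)$. It is therefore enough to bound the total drift of $\alpha^{-1}\log Q$. The drift vanishes when $r=0$, so take $r,s\geq1$.

Let $I$ indicate that the next candidate set misses all $r$ features. Its expectation is
\[
P=\prod_{i=0}^{r-1}\Big(1-\frac m{N+s-i}\Big)_+.
\]
Each factor is at most $1-m/p\leq e^{-\zeta\alpha}$. We claim that
\begin{equation}\label{eq:miss}
|P-e^{-\alpha r}|\leq Ce^{-\zeta\alpha r}\Big(\alpha^2r+\frac{\alpha r(r+s)}N\Big).
\end{equation}
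If $r\leq N/2$, each factor differs from $e^{-\alpha}$ by at most $\alpha^2/2+2\alpha(r+s)/N$, and telescoping the product proves the claim. If $r>N/2$, the left side is at most $e^{-\zeta\alpha r}$, and $\alpha r^2/N\geq m/4\geq1/4$.

The next state is $(r-1+I,s-1)$. Direct substitution shows that $Q$ is multiplied by $1+\xi$, where
\[
\xi=(e^\alpha-1)\,q\,(I-e^{-\alpha r}),\qquad q=\frac{e^{\alpha(r-s)}}{Q(r,s)}\leq\min\{1,e^{\alpha(r-s)}\}.
\]
Since $\xi\geq e^{-\alpha}-1\geq e^{-1}-1$, we have $|\log(1+\xi)-\xi|\leq C\xi^2$. Furthermore, $\E\xi^2\leq C\alpha^2qe^{-\zeta\alpha r}$ and $qe^{-\zeta\alpha r}\leq e^{-\zeta\alpha v}$, where $v=\max\{r,s\}$. Together with \eqref{eq:miss}, these give
\[
\frac{|\E\log(1+\xi)|}{\alpha}
\leq Ce^{-\zeta\alpha v}\Big(\alpha+\alpha^2v+\frac{\alpha v^2}N\Big)
\leq C\Big(\alpha+\frac1{\alpha N}\Big)e^{-\zeta\alpha s/2}.
\]
This bound does not depend on $r$. Summing over $s\geq1$ and using $N\geq\zeta p$ completes the proof.
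\end{proof}

\subsection{Proof of Theorem \ref{thm:training}}

For $p\geq2k$ and $0<t\leq1$, define
\[
g_t(m)=t\sum_{j=k+1}^{2k}w_j(2-w_j)-\sum_{j=1}^k(1-w_j)^2.
\]
For small $k$, we use the following fact, which is established in the proof of Theorem~4.1 of \citet{chen2025understanding}:
\begin{equation}\label{eq:old}
p\geq\max\{2k,10/t\}\quad\Longrightarrow\quad g_t(m)\geq t^2/4\ \text{ for some }m\leq p-k.
\end{equation}

\begin{lemma}\label{lem:profile}
Let $p\geq2k$ and $0<t\leq1$.
\begin{enumerate}[label=(\alph*)]
\item If $m\leq p-k$, then $|g_t(m)-k\phi_t(c)|\leq C\{1+k^2/(c^2p)\}$.
\item If $c\leq1/4$, then $g_t(m)<0$ and $\phi_t(c)<0$.
\item For every $c>0$,
\[
\psi(1)(t-t_\star)-3e^{-c}\leq c\,\phi_t(c)\leq\psi(1)(t-t_\star)(1-e^{-c})\leq1.
\]
\end{enumerate}
In particular, $\Phi(t)=0$ for $t\leq t_\star$ and $\Phi(t)>0$ for $t>t_\star$.
\end{lemma}

\begin{proof}
Put $z=e^{-c}$ and $v(x)=(e^c-1)e^{-\alpha x}$. Then $\omega=v/(1+v)$ and
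\[
\omega(2-\omega)=v\psi'(v)=-\frac1\alpha\frac{d}{dx}\psi(v(x)).
\]
Since $\psi(v(0))=c+1-z$, $v(k)=1-z$, and $v(2k)=z-z^2$, we obtain
\begin{equation}\label{eq:integral}
t\int_k^{2k}\omega(2-\omega)-\int_0^k(1-\omega)^2=k\phi_t(c).
\end{equation}
Let $w(x)=w_{\lceil x\rceil}$ and $F(x)=\int_0^x(w-\omega)$. Theorem~\ref{thm:logistic} with $\zeta=1/2$ gives $\sup|F|\leq C\{1+k^2/(c^2p)\}$. The function $w+\omega$ is monotone with values in $[0,2]$. Integration by parts therefore bounds $|\int(w^2-\omega^2)|=|\int(w+\omega)\,dF|$ by $6\sup|F|$ on every subinterval of $[0,p]$. This proves (a).

Both $w_j$ and $\omega$ are at most $c$. For $c\leq1/4$, the definition of $g_t$ and \eqref{eq:integral} thus bound $g_t(m)$ and $k\phi_t(c)$ by $k\{2c-(1-c)^2\}<0$, proving (b).

For (c), note that $1-(1-t)\psi(1)=\psi(1)(t-t_\star)$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=2$. Hence $(1-z)\psi(1)\leq\psi(1-z)\leq\psi(1)$ and $0\leq\psi(z-z^2)\leq2z$. Substituting these into the definition of $\phi_t$ proves (c). The last assertion follows from (c), which also shows that $\phi_t(c)\to0$ as $c\to\infty$.
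\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:training}]
Write $\delta=\delta_{2k}$. We may assume $\delta\leq1$, since $G_p=0$ and $\Phi\leq1$ by \eqref{eq:integral}. Let $T=\sum_{j\leq k}b_{(j)}^2$, so that $W_2\leq W_1\leq T$ and $\E T=kA$. Theorem~\ref{thm:compare} with $L=1$ gives
\[
W_1-2\delta\sqrt{1+c}\,T\leq M\leq2T,\qquad\|\hat\bbf_{k,m}\|^2\leq W_2+C\delta T.
\]
By \eqref{eq:subset}, $\|\bP_S\by\|^2\leq(1+\delta)T$ whenever $|S|=k$. Hence \eqref{eq:explained} implies
\[
\min_{|S|=k}\|\by-\bP_S\by\|^2-\|\by-\hat\bbf_{k,m}\|^2\geq2W_1-W_2-T-C\delta\sqrt{1+c}\,T,
\]
where
\[
2W_1-W_2-T=\sum_{j>k}b_{(j)}^2w_j(2-w_j)-\sum_{j\leq k}b_{(j)}^2(1-w_j)^2.
\]
As in \citet{chen2025understanding}, we drop the terms with $j>2k$ and apply the Chebyshev sum inequality to each remaining sum, using that $b_{(j)}^2$ and $w_j$ are nonincreasing. Taking expectations gives
\begin{equation}\label{eq:master}
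G_m\geq\E\min_{|S|=k}\|\by-\bP_S\by\|^2-\E\|\by-\hat\bbf_{k,m}\|^2\geq A\big\{g_t(m)-C\delta k\sqrt{1+c}\big\}.
\end{equation}

To prove (a), choose a large absolute constant $C_1$ and then a larger one $C_2$. First suppose $k\geq C_2/\eta^2$, and take $m=\lceil C_1(p-k)/(\eta k)\rceil$. Then $m\leq p-k$ and $C_1/\eta\leq c\leq2C_1/\eta$. By Lemma~\ref{lem:profile}(a) and (c),
\[
g_t(m)\geq\frac kc\Big(\eta-\frac Cc\Big)-C\geq\frac{k\eta^2}{4C_1}-C\geq\frac{k\eta^2}{8C_1}.
\]
If $k<C_2/\eta^2$, take $m$ from \eqref{eq:old}. Then $c\leq k<C_2/\eta^2$ and $g_t(m)\geq t_\star^2k\eta^2/(4C_2)$. In both cases, $g_t(m)\geq k\eta^2/C$ and $\sqrt{1+c}\leq C/\eta$. Thus \eqref{eq:master} proves (a) when $\delta/\eta^3$ is below a small absolute constant.

To prove (b), it suffices to establish the bound with $\Phi(t)$ replaced by $\phi_t(c_0)$, for an arbitrary $c_0>0$. If $c_0\leq1/4$ or $c_0>\min\{k,\delta^{-2/3}\}$, then Lemma~\ref{lem:profile} gives $\phi_t(c_0)\leq1/k+\delta^{2/3}$, and we take $m=p$. Otherwise take $m=\lceil c_0(p-k)/k\rceil\leq p-k$, so that $c_0\leq c\leq c_0+2k/p$. The function $\phi_t$ is Lipschitz on $[1/4,\infty)$, uniformly in $t$. Lemma~\ref{lem:profile}(a) therefore gives $g_t(m)\geq k\phi_t(c_0)-C(1+k^2/p)$. Since $\delta\sqrt{1+c}\leq C\delta^{2/3}$, (b) follows from \eqref{eq:master}.

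In (c), the scores of eligible features never change, so $G_m=Ag_t(m)$. If $m>p-k$, the rank rule always selects $[k]$ and $g_t(m)=0$. If $c\leq1/4$, then $g_t(m)<0$. In all other cases, Lemma~\ref{lem:profile}(a) gives $g_t(m)\leq k\Phi(t)+C(1+k^2/p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:failure}}

\begin{proof}
We begin by choosing constants. Put $t'=(t+t_\star)/2$ and $\eta=\psi(1)(t_\star-t')(1-e^{-1/4})>0$. If $p=Kk$, $m\leq p-k$, and $c>1/4$, then Lemma~\ref{lem:profile} gives
\[
g_{t'}(m)\leq-\frac\eta\alpha+C\Big(1+\frac4{\alpha K}\Big).
\]
Together with Lemma~\ref{lem:profile}(b), this provides an integer $K\geq3$ and $\alpha_0\in(0,1)$, both depending only on $t$, such that
\begin{equation}\label{eq:negative}
g_{t'}(m)<0\qquad\text{whenever }\alpha\leq\alpha_0.
\end{equation}
Put $D=2/\alpha_0$, and fix an integer $\ell$ so large that
\begin{equation}\label{eq:ell}
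\frac1\ell\Big(\frac\ell{16K}-D\Big)_+^2>2D.
\end{equation}
Finally, fix $\rho\in(0,1/2)$ with $2\rho/(1-\rho)\leq\delta$, and let $k$ be large.

Let $\be_1,\ldots,\be_p$ be orthonormal. Set $\bx_j=\be_j$ for $j\leq p-\ell$. For $i\in[\ell]$, call $i'=p-\ell+i$ the \emph{decoy} of $i$, and set
\[
\bx_{i'}=\rho\,\be_i+\sqrt{1-\rho^2}\,\be_{i'},\qquad
\by=\sum_{i=1}^\ell\rho^{-2i}\be_i+\sum_{j=\ell+1}^k\be_j+\sqrt t\sum_{j=k+1}^{2k}\be_j.
\]
The eigenvalues of $\bSigma$ are $1$ and $1\pm\rho$, so $\delta_p\leq\delta$. Since $\ell$ and $\rho$ are fixed, $A\to1$ and $B\to t$.

Feature $i\leq\ell$ has score $\rho^{-2i}$ before its decoy is selected and $\rho^{-2i}\sqrt{1-\rho^2}$ afterwards. The decoy has score $\rho^{1-2i}>1$ before $i$ is selected and zero afterwards. All other scores are constant and equal $1$, $\sqrt t$, or $0$. In particular, $i$ and $i'$ are adjacent in the ordering by score for as long as both are eligible. FS($k$) selects $[k]$ and has training error $tk$. Keeping only the coordinates $\ell+1,\ldots,2k$ of the EFS residual gives
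\begin{equation}\label{eq:gapupper}
G_m\leq t\sum_{j=k+1}^{2k}\pi_j(2-\pi_j)-\sum_{j=\ell+1}^k(1-\pi_j)^2.
\end{equation}

\emph{Case 1: $\alpha\leq\alpha_0$.} We claim that $\pi_j\leq w_j$ for $\ell<j\leq2k$. Call $1,\ldots,j-1$ the predecessors of $j$. An eligible predecessor is always preferred to $j$. Let $v(r,s)$ be the probability that the rank rule selects $j$ when $j$ is eligible, $r$ predecessors are eligible, and $s$ steps remain. By monotonicity of the weights, $v(r,s)$ is nonincreasing in $r$. We show by induction on $s$ that it bounds the corresponding probability for the base learner. Both are zero when $s=0$.

If the candidate set contains a predecessor, the rank rule moves to $r-1$, while the base learner does not select $j$ and moves to $r-1$ or $r$. If it contains $j$ but no predecessor, the rank rule selects $j$. Otherwise, neither rule selects $j$ or changes $r$. These three events have the same probabilities under the two rules, and in each the conditional probability of eventually selecting $j$ is at least as large under the rank rule. This proves the claim.

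Since $(1-w_j)^2$ is nondecreasing, \eqref{eq:gapupper} and \eqref{eq:negative} now give, for large $k$,
\[
G_m\leq t\sum_{j=k+1}^{2k}w_j(2-w_j)-\Big(1-\frac\ell k\Big)\sum_{j=1}^k(1-w_j)^2\leq\Big(1-\frac\ell k\Big)g_{t'}(m)<0.
\]

\emph{Case 2: $\alpha_0<\alpha\leq1$.} Here $p/m\leq D$. A candidate set misses $s$ given eligible features with probability at most $(1-m/p)^s$, and $\sum_{s\geq1}(1-m/p)^s\leq D$. When $s$ steps remain, at least $s$ members of $[k]$ are eligible, and all must be missed for a member of $\{k+1,\ldots,2k\}$ to be selected. Hence
\begin{equation}\label{eq:spill}
\sum_{j=k+1}^{2k}\pi_j\leq D.
\end{equation}
Next, let $F_l$ consist of the members of $[k-\ell]$ and the decoys of positive score that are eligible after $l$ steps. Then $|F_0|=k$, and the members of $F_l$ are preferred to all other eligible features. Thus $(|F_l|-(k-l))_+$ starts at zero, and it can increase, by one, only if $|F_l|\geq k-l$ and $\cV_{l+1}$ misses $F_l$. It follows that
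\begin{equation}\label{eq:early}
\sum_{j=1}^{k-\ell}(1-\pi_j)\leq\E_\theta|F_k|\leq D.
\end{equation}

We now show that each decoy $i'$ is selected with probability at least $1/(16K)$. While $i$ and $i'$ are both eligible, each step has $i$ as a candidate with probability at least $1/D$, and any such step selects one of the $2\ell$ paired features. The expected number of steps until $i$ or $i'$ is selected is therefore at most $2\ell D$. For large $k$, the Markov inequality shows that this happens within $\lfloor k/2\rfloor$ steps with probability at least $1/2$. At each of these steps, there are $N\geq p-k/2$ eligible features, and $i,i'$ hold positions $r,r+1$ in the ordering by score, with $r\leq2\ell\leq k/4$. Since $m\leq p-k$, the probability of selecting $i'$ divided by that of selecting $i$ is
\[
\binom{N-r-1}{m-1}\Big/\binom{N-r}{m-1}=\frac{N-r-m+1}{N-r}\geq\frac{k/4}{p}=\frac1{4K}.
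\]
Hence $\pi_{i'}\geq\frac12\cdot\frac1{4K+1}\geq\frac1{16K}$.

A path omits at least as many members of $[k]$ as it selects decoys. By \eqref{eq:early}, we conclude that $\sum_{j=k-\ell+1}^k(1-\pi_j)\geq\ell/(16K)-D$. Cauchy--Schwarz, \eqref{eq:gapupper}, \eqref{eq:spill}, and \eqref{eq:ell} give
\[
G_m\leq2D-\frac1\ell\Big(\frac\ell{16K}-D\Big)_+^2<0.
\]

\emph{Case 3: $p-k<m<p$.} Every candidate set meets $[k]$, so $\pi_j=0$ for $k<j\leq2k$. With positive probability, the first step selects the decoy $\ell'$ and every later candidate set contains the best eligible feature. That path omits feature $k$, so $G_m\leq-(1-\pi_k)^2<0$.

This proves the noiseless statement. Now fix $k$ and add noise $\sigma\mathbf z$, where $\mathbf z$ is standard Gaussian. For almost every $\mathbf z$ and all small $\sigma$, the features whose noiseless scores are positive are ordered as above, up to fixed permutations of the blocks $\{\ell+1,\ldots,k\}$ and $\{k+1,\ldots,2k\}$. Neither these permutations nor the choices among features of zero noiseless score affect the limiting training error. Training errors are bounded by the squared norm of the response. By dominated convergence, $A$, $B$, and each $G_m$ tend to their noiseless values as $\sigma\to0$. There are finitely many $m$, so a sufficiently small $\sigma=\sigma_k>0$ gives the result.
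\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}

\begin{proof}
We have $m\to\infty$ and $c\to0$. Since $\delta_s$ is nondecreasing in $s$, we may decrease $L$ so that $L\to\infty$ and $Lc\to0$. Write $\delta=\delta_{2Lk}$. The main step is to show that
\begin{equation}\label{eq:Mlimit}
\E M=(\nu+o(1))\Theta,\qquad\E\|\hat\bbf_k\|^2=(1+o(1))\Theta.
\end{equation}

For the upper bounds, draw in advance an independent candidate set for every possible active set. Given these draws, $\cM_k$ belongs to a family of at most $m^k$ sets that does not depend on $\beps$. For FS, use the family of all $\binom pk\leq(ep/k)^k$ sets. Each $\|\bP_S\beps\|^2/\tau^2$ has the $\chi_k^2$ distribution, and the maximum of $N$ such variables has expectation at most $k+2\sqrt{k\log N}+2\log N$ \citep[Section~2.5]{boucheron2013concentration}. The signal condition and the triangle inequality give both upper bounds in \eqref{eq:Mlimit}.

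For the lower bounds, put $\rho=\delta/\sqrt L\to0$, and call distinct features $i,j$ neighbors if $|\Sigma_{ij}|>\rho$. By \eqref{eq:cross} with $\bv=\bx_i$, each feature has fewer than $Lk$ neighbors. Let $\cV$ be a uniform subset of $[p]$ of size $m$, independent of everything else. The expected fraction of its members that have a neighbor in $\cV$ is at most $Lc\to0$. With probability tending to one, $\cV$ therefore contains a set $J$ of $\lceil m/2\rceil$ features, no two of which are neighbors. The Anderson inequality allows us to remove the mean, and the Slepian inequality allows us to raise all correlations to $\rho$. For $u>0$, they give
\[
\Prob\Big(\max_{j\in J}|b_j|\leq\tau u\,\Big|\,J\Big)\leq\Prob\Big(\sqrt\rho\,Z_0+\sqrt{1-\rho}\max_{1\leq i\leq\lceil m/2\rceil}Z_i\leq u\Big),
\]
where the $Z_i$ are IID standard normal. Hence, for each $\eta>0$, we have $\max_{j\in\cV}b_j^2\geq(2-\eta)\tau^2\log m$ with probability tending to one.

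Given $\by$ and $\cM_{l-1}$, the set $\cV_l$ has the law of $\cV$ conditioned to miss $\cM_{l-1}$, an event of probability at least $1-c$. The same conclusion thus holds for $\cV_l$, uniformly in $l\leq k$. Since $\delta\sqrt{c+1/L}\to0$, inequality \eqref{eq:key} gives $\E M\geq(\nu-o(1))\Theta$. For FS, apply \eqref{eq:key} with candidate size $p$ and $m'=\lfloor(p/k)^{\nu'}\rfloor$, where $\nu'\in(0,1)$. Repeating the argument for $\cV_l'$ gives $\E\|\hat\bbf_k\|^2\geq(\nu'-o(1))\Theta$. Letting $\nu'\uparrow1$ proves \eqref{eq:Mlimit}.

Since $W_2\leq cW_1$, Theorem~\ref{thm:compare} now gives $\E\|\hat\bbf_{k,m}\|^2=o(\E M)=o(\Theta)$. Also $|\langle\bbf,\bP_S\by\rangle|\leq\|\bP_S\bbf\|\,\|\bP_S\by\|$, so $\E\langle\bbf,\hat\bbf\rangle=o(\Theta)$ for both fits. The three rows of the table follow from \eqref{eq:Mlimit}, \eqref{eq:explained}, and the identities
\[
\tau^2\df(\hat\bbf)=\E\langle\by,\hat\bbf\rangle-\E\langle\bbf,\hat\bbf\rangle,\qquad
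\E\|\bbf-\hat\bbf\|^2-\|\bbf\|^2=\E\|\hat\bbf\|^2-2\E\langle\bbf,\hat\bbf\rangle.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tuned}}

\begin{proof}
Rescale so that $\tau=1$. FS($p$) has prediction error $p$. If the theorem fails for some $R$, there is therefore a sequence of models with $p\to\infty$ and $\delta=\delta_p\to0$ along which the best EFS fit improves on the best FS fit by only $o(p)$. Let $k$ be optimal for FS. Pass to a subsequence along which $k/p\to\kappa$, $\|\bbeta\|_2^2/p\to r\in(0,\infty)$, and the empirical distribution of the $\beta_j$ converges weakly to the law of a variable $\beta_\infty$. We will exhibit an improvement of order $p$.

\emph{Step 1: Approximating the fits.} Identify the span of the features isometrically with $\R^p$, so that $\bx_j$ becomes the $j$th column of $\bSigma^{1/2}$. The projection of $\by$ becomes $\bSigma^{1/2}\bbeta+\mathbf Z$, with $\mathbf Z$ standard Gaussian. Put $\bxi=\bbeta+\mathbf Z$, $T_j=|\xi_j|$, and $\Gamma=\|\bbeta\|_2+\|\mathbf Z\|_2$. Then $\E\Gamma^2=O(p)$ and $\E\sum_j\xi_j^4=O(p)$. In operator norm, $\bSigma^{1/2}=\bI+O(\delta)$, and $\bP_S$ is within $O(\delta)$ of the coordinate projection onto $S$, uniformly in $S$. The denominators of the scores lie in $[\sqrt{\lambda_p},1]$. Writing $\bxi_S$ for $\bxi$ with the coordinates outside $S$ set to zero, we obtain, for all $S$,
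\begin{equation}\label{eq:perturb}
\|\bP_S\by-\bxi_S\|_2\leq C\delta\Gamma,\qquad\sum_{j\notin S}\big(s_j(S)-T_j\big)^2\leq C\delta^2\Gamma^2.
\end{equation}
Thus every EFS fit, including FS, has prediction error
\begin{equation}\label{eq:risk}
\E\sum_j(\pi_j\xi_j-\beta_j)^2+o(p).
\end{equation}

If $\kappa=0$, the unselected coordinates and Cauchy--Schwarz show that FS($k$) has error at least $\|\bbeta\|_2^2-\sqrt{kRp}-o(p)=rp-o(p)$. If $\kappa=1$, the selected coordinates give at least $p-\sqrt{3p(p-k)}-o(p)=p-o(p)$. On the other hand, EFS($k',1$) has $\pi_j=k'/p$. Choosing $k'/p\to r/(1+r)$ makes its error $pr/(1+r)+o(p)$, and $r/(1+r)<\min\{r,1\}$. We may therefore assume $0<\kappa<1$.

\emph{Step 2: Approximating the inclusion probabilities.} Rank the features by decreasing $T_j$, and let $\bar w_j$ be the weight attached to the rank of feature $j$. We claim that
\begin{equation}\label{eq:close}
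\E\sum_j(\pi_j-\bar w_j)^2=o(p)
\end{equation}
for each fixed $m$, and also for $m=p$. For $\eta>0$, let $N_\eta$ count the ordered pairs $(i,j)$, including $i=j$, with $|T_i-T_j|\leq2\eta$. The $T_j$ are independent with densities at most one, so $\E N_\eta\leq p+4\eta p^2$.

First fix $m$, and call a step a mistake if it does not select the candidate with the largest $T_j$. Lemma~\ref{lem:major}, applied with $u_j=1$ and then with $u_j=\bar w_j$, gives
\[
\sum_j(\pi_j-\bar w_j)^2\leq2\Big(\sum_jw_j^2-\sum_j\pi_j\bar w_j\Big)\leq2\,\E_\theta[\text{number of mistakes}].
\]
A mistake requires either a candidate whose score differs from $T_j$ by more than $\eta$, or two candidates with $|T_i-T_j|\leq2\eta$. By \eqref{eq:perturb}, its conditional probability is at most $C\alpha\delta^2\Gamma^2/\eta^2+\alpha^2N_\eta$. Since $\alpha=O(1/p)$, this has expectation $o(1)+O(\eta)$. Letting $\eta\downarrow0$ proves \eqref{eq:close}.

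For $m=p$, let $S$ be the set selected by FS($k$), let $S^\star$ contain the top $k$ ranks, and put $h=1+\lfloor\delta p\rfloor=o(p)$. At step $l$, at least $h$ of the top $l+h$ ranks are eligible. By \eqref{eq:perturb}, one of them has score at least $T_{(l+h)}-C\delta\Gamma/\sqrt h$. The Minkowski inequality and the first bound in \eqref{eq:perturb} then give
\[
\|\bxi_S\|_2\geq\Big(\sum_{j=h+1}^{k+h}T_{(j)}^2\Big)^{1/2}-C\sqrt\delta\,\Gamma.
\]
The fourth moment bound gives $\E\sum_{j\leq h}T_{(j)}^2=o(p)$. Therefore
\[
\Delta=\|\bxi_{S^\star}\|_2^2-\|\bxi_S\|_2^2=\sum_{j\in S\triangle S^\star}\big|T_j^2-T_{(k)}^2\big|
\]
has expectation $o(p)$. At most $\sqrt{N_\eta}$ of the $T_j$ lie within $\eta$ of $T_{(k)}$, so $|S\triangle S^\star|\leq\Delta/\eta^2+\sqrt{N_\eta}$. Taking expectations and letting $\eta\downarrow0$ proves \eqref{eq:close} for FS. By Cauchy--Schwarz and the fourth moment bound, we may now replace $\pi_j$ by $\bar w_j$ in \eqref{eq:risk}.

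\emph{Step 3: The limiting difference.} By the Helly selection theorem and a diagonal argument, we may assume that, for every fixed $m$, the function $u\mapsto w_{\lceil pu\rceil}$ converges to a nonincreasing function $\omega_m$ on $(0,1)$ at all continuity points of $\omega_m$. For FS the limit is $\chi(u)=\mathbf1\{u\leq\kappa\}$. Let $\xi_\infty$ be $\beta_\infty$ plus an independent standard normal variable. Let $U$ be the survival function of $|\xi_\infty|$ evaluated at $|\xi_\infty|$, so that $U$ is uniform. Define
\[
a(u)=\E[\xi_\infty^2\mid U=u],\qquad d(u)=\E[\xi_\infty^2-2\xi_\infty\beta_\infty\mid U=u].
\]
Both are integrable. Because $\xi_\infty$ is a Gaussian convolution, both are continuous on $(0,1)$, and $a(\kappa)>0$. The empirical distribution of $(\beta_j,\xi_j,\operatorname{rank}(j)/p)$ converges weakly, in probability, to the law of $(\beta_\infty,\xi_\infty,U)$. The fourth moment bound supplies uniform integrability. Hence the prediction error of FS($k$) minus that of EFS($k,m$), divided by $p$, tends to
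\begin{equation}\label{eq:limitgap}
\int_0^1a\,\omega_m(1-\omega_m)+\int_0^1d\,(\chi-\omega_m).
\end{equation}

It remains to show that \eqref{eq:limitgap} is positive for large $m$. Put $\mu=m/(1-\kappa)$. Dividing the bound of Theorem~\ref{thm:logistic} by $p$ gives, uniformly in $u\in[0,1]$,
\[
\int_0^u\omega_m=\int_0^u\frac{e^{\mu\kappa}-1}{e^{\mu\kappa}-1+e^{\mu x}}\,dx+O(m^{-2}).
\]
As $m\to\infty$, the integrals of $x\mapsto\omega_m(\kappa+x/\mu)$ over bounded intervals thus converge to those of $1/(1+e^x)$. By monotonicity, the functions converge pointwise. The Fatou lemma gives
\[
\liminf_{m\to\infty}\,\mu\int_0^1a\,\omega_m(1-\omega_m)\geq a(\kappa)\int_\R\frac{e^x}{(1+e^x)^2}\,dx=a(\kappa)>0.
\]
For the second term of \eqref{eq:limitgap}, we have $\int_0^1(\chi-\omega_m)=0$ and $\int_0^1|\chi-\omega_m|=2\int_0^\kappa(1-\omega_m)=O(1/m)$. Fix a small $\eta>0$. On $\{|u-\kappa|\geq\eta\}$, monotonicity bounds $|\chi-\omega_m|$ by its average over $[\kappa-\eta,\kappa-\eta/2]$ or over $[\kappa+\eta/2,\kappa+\eta]$, which is $O_\eta(m^{-2})$. Subtracting $d(\kappa)$ from $d$, we conclude that
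\[
\mu\Big|\int_0^1d\,(\chi-\omega_m)\Big|\leq O(1)\sup_{|u-\kappa|\leq\eta}|d(u)-d(\kappa)|+O_\eta(1/m).
\]
This tends to zero on letting $m\to\infty$ and then $\eta\downarrow0$. Thus \eqref{eq:limitgap} is positive for some fixed $m$, which gives an improvement of order $p$ and the desired contradiction.
\end{proof}

\end{document}
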